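# A Nonlinear Hille–Yosida Theorem for Nonexpansive Semigroups in ℓ₁, L∞, the Trace Class, and Reflexive Spaces with an Asymptotically Uniformly Smooth Renorming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every strongly continuous nonexpansive semigroup on a convex set $C$ is generated, through the exponential formula, by an accretive operator satisfying the range condition, in each of the following cases:

- $C$ is weak\* closed in $\ell_1$, the trace class, or the Hardy space $H^1$.
- $C$ is a weak\* closed sublattice of $L_\infty(\mu)$, with $\mu$ $\sigma$-finite.
- $C$ is closed in a reflexive space that has weak uniform normal structure or admits an equivalent asymptotically uniformly smooth norm.

The norm for which the semigroup is nonexpansive need not be differentiable. The resolvents are obtained as fixed points of viscosity steps that are exactly consistent under halving of the time step. Such steps are supplied by an existence theorem for backward orbits of a class of nonexpansive mappings.

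## 1. Introduction

In what follows, $X$ is a real Banach space, $C$ is a nonempty closed convex subset of $X$, and $\mathbb N=\{0,1,2,\dots\}$. Complex spaces are regarded as real.

**Definition 1.1.** A family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $C$ is a *nonexpansive semigroup* if

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) every orbit $t\mapsto T(t)x$ is norm continuous;

(iii) $\|T(t)x-T(t)y\|\le\|x-y\|$ for all $x,y\in C$ and $t\ge0$.

We write $F(\mathcal S)$ for its set of common fixed points.

**Definition 1.2.** An operator $A\subset X\times X$ is *accretive* if
$$\|z-z'\|\le\|z-z'+\lambda(w-w')\|,\qquad (z,w),(z',w')\in A,\ \lambda>0. \tag{1.1}$$
It is *$m$-accretive* if, in addition, $R(I+\lambda A)=X$ for all $\lambda>0$. An accretive operator $A$ *generates* $\mathcal S$ if $\overline{D(A)}=C\subset R(I+\lambda A)$ for all $\lambda>0$ and
$$T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x,\qquad x\in C,\ t>0. \tag{1.2}$$

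Sunthrayuth and Kumam [1] studied an implicit viscosity scheme in Hilbert space whose constraints include variational inclusions and the fixed point problem of a semigroup. The inclusions enter through resolvents. The semigroup enters through the means $t^{-1}\int_0^tT(s)x\,ds$, which are approximate fixed points by a lemma of Shimizu and Takahashi [2]. In Hilbert space the second constraint is a case of the first, because every nonexpansive semigroup is generated by a maximal monotone operator. This is the nonlinear Hille–Yosida theorem of Kōmura [3] and Crandall and Pazy [4].

In an arbitrary Banach space, Crandall and Liggett [5] showed that an accretive operator with the range condition generates a semigroup. The converse is a classical problem:

*For which $X$ and $C$ is every nonexpansive semigroup on $C$ generated by an accretive operator?*

Crandall and Liggett [6] gave a positive answer in finite dimensions. Baillon [7] treated uniformly smooth spaces, and Reich [8, 9] treated reflexive spaces with a uniformly Gâteaux differentiable norm; see also Ha and Jung [10]. These proofs pass to the limit in the resolvents of $(I-T(h))/h$, using local compactness or smoothness. Without smoothness, those resolvents can diverge already in dimension three [6].

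We work under the following conditions. Let $\tau$ be either the weak topology of $X$ or, when $X$ is the dual of a separable space, the weak\* topology. Call $C$ *boundedly $\tau$-compact* if its intersection with every closed ball is $\tau$-compact.

**(G1)** $C$ is boundedly $\tau$-compact, and there is $\theta\in(0,1)$ such that
$$\limsup_n\|x_n-x\|\le\theta\operatorname{diam}\{x_n:n\in\mathbb N\}\quad\text{whenever }x_n\xrightarrow{\tau}x.$$

**(G2)** $C$ is boundedly $\tau$-compact, and there are an equivalent norm $|\cdot|$ on $X$ and $\theta\in(0,1)$ such that
$$\limsup_n|x+u_n|\le2\theta\quad\text{whenever }|x|\le1,\ |u_n|\le1,\ u_n\xrightarrow{\tau}0.$$

**(G3)** $X=L_\infty(\mu)$ with $\mu$ $\sigma$-finite, and $C$ is weak\* closed and contains $x\vee y$ and $x\wedge y$ for all $x,y\in C$.

Condition (G1) comes from Bynum's weakly convergent sequence coefficient [11], and (G2) from the coefficient of García-Falset [12]. In (G2), the semigroup is nonexpansive for the original norm, on which no isometric condition is imposed.

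We prove that the answer to the problem is positive under any one of (G1)–(G3). In particular, every nonexpansive semigroup on the whole of $\ell_1$, $\ell_\infty$, $L_\infty[0,1]$, $H^1$, or the trace class is generated by an $m$-accretive operator. We know of no earlier generation theorem for arbitrary nonexpansive semigroups on these nonreflexive spaces. The result also holds for every equivalent norm on spaces such as $(\bigoplus_n\ell_1^n)_{\ell_2}$, which is reflexive but not superreflexive. We do not settle the problem for all reflexive spaces.

The proof starts from Halpern's anchored step [13], in the form
$$y\longmapsto(1-e^{-\kappa t})a+e^{-\kappa t}T(t)y. \tag{1.3}$$
Two steps of length $t$ differ from one step of length $2t$ by $O(t)$, which is too large for the usual summation over dyadic scales. We show that (1.3) can nevertheless be corrected so that two steps of length $2^{-m-1}$ equal one step of length $2^{-m}$, for every $m$. The fixed point of the corrected step is then independent of $m$, and it is the required resolvent at $a$.

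Under (G1), the correction iterates weak limits, a device familiar from the theory of asymptotically regular mappings (see, e.g., [14]). Under (G2), we first mix approximations from many scales and then use the concentration argument of Kalton and Randrianarivony [15]. Under (G3), we adapt the minimal set arguments of Kirk [16] and Baillon [17].

## 2. Preliminaries

We first identify spaces in which the conditions hold. Recall that a norm $|\cdot|$ is *asymptotically uniformly smooth* if for every $\varepsilon>0$ there is $t\in(0,1)$ with the following property: each unit vector $x$ admits a closed subspace $Y$ of finite codimension such that $|x+ty|\le1+\varepsilon t$ for all $y\in Y$ with $|y|\le1$.

**Proposition 2.1.**

(i) *If $X$ is reflexive and has weak uniform normal structure, that is, $WCS(X)>1$, then* (G1) *holds.*

(ii) *If $X$ is $\ell_1$, the trace class of a separable Hilbert space, or $H^1(\mathbb T)$, with its usual predual, and $C$ is weak\* closed, then* (G1) *holds.*

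(iii) *If $X$ admits an equivalent asymptotically uniformly smooth norm, and either $X$ is reflexive or $C$ is weakly compact, then* (G2) *holds.*

*Proof.* The compactness requirement is clear in each case.

(i) For the weak topology, the inequality in (G1) is a standard reformulation of $WCS(X)>1$; see [18, Chapter VI].

(ii) These spaces have the weak\* uniform Kadec–Klee property [19, 20, 21]. In particular, there is $\delta\in(0,1)$ such that the weak\* limit of any $\frac12$-separated weak\* convergent sequence in the unit ball has norm at most $1-\delta$.

Let $x_n\to x$ weak\* with $\operatorname{diam}\{x_n\}\le1$, and suppose that $\|x_n-x\|\to r>\frac12$ along a subsequence. Since $\liminf_n\|x_n-x_l\|\ge\|x-x_l\|$, a further subsequence is $\frac12$-separated. Applying the property to $(x_n-x_l)_n$ gives $\|x-x_l\|\le1-\delta$ for every $l$. So we may take $\theta=\max\{\frac12,1-\delta\}$.

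(iii) Choose $t$ corresponding to $\varepsilon=\frac12$. If $|x|=1$ and $(u_n)$ is weakly null in the unit ball, then $\operatorname{dist}(u_n,Y)\to0$. Hence
$$\limsup_n|x+u_n|\le\limsup_n|x+tu_n|+1-t\le2-\frac t2 .$$
Convexity extends this bound to $|x|\le1$. □

Case (i) includes the spaces with uniform normal structure [11, 18]. Case (iii) includes the superreflexive spaces [22] and all spaces isomorphic to an $\ell_p$-sum of finite-dimensional spaces, $1<p<\infty$. It also includes the weakly compact convex subsets of any space isomorphic to $c_0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $P^k_m$ be the set of tuples $\mathbf n=(n_1,\dots,n_k)$ of integers with $m\le n_1<\dots<n_k$, and write
$$\lim_{\mathbf n}=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}.$$
This is the limit along an ultrafilter on $P_m^k$. Under (G1) or (G2), every bounded $f:P^k_m\to C$ has a $\tau$-limit in $C$, and lower semicontinuity of the norm gives
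$$\big\|\tau\text{-}\lim_{\mathbf n}f(\mathbf n)-\tau\text{-}\lim_{\mathbf n}g(\mathbf n)\big\|\le\lim_{\mathbf n}\|f(\mathbf n)-g(\mathbf n)\|. \tag{2.1}$$
The $\tau$-closure of the range of $f$ is compact and metrizable. Thus, given finitely many bounded real functions of $\mathbf n$, we can *extract a sequence* of tuples along which $f$ and these functions converge to their ultrafilter limits.

Part (ii) of the next lemma is a form of the concentration inequality in [15]. We prove the version that we need.

**Lemma 2.2.** *For a bounded mapping $f:P^k_m\to C$, put $f_0=\tau\text{-}\lim_{\mathbf n}f(\mathbf n)$.*

(i) *Under* (G1), *with $k=1$, we have $\lim_{\mathbf n}\|f(\mathbf n)-f_0\|\le\theta\operatorname{diam}f(P^1_m)$.*

(ii) *Under* (G2), *there is $k\ge2$, independent of $m$, $f$, and $L$, with the following property. If $\|f(\mathbf n)-f(\mathbf n')\|\le L/k$ whenever $\mathbf n$ and $\mathbf n'$ differ in one entry, then*
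$$\lim_{\mathbf n}\|f(\mathbf n)-f_0\|\le L/8 .$$

*Proof.* Part (i) follows from (G1) by extracting a sequence.

For (ii), normalize so that $\|\cdot\|\le|\cdot|\le M\|\cdot\|$. Choose $r\ge1$ with $M\theta^r\le\frac18$, and let $k=2^r$. Define
$$f_p(n_1,\dots,n_p)=\tau\text{-}\lim_{n_{p+1},\mathcal U}\cdots\tau\text{-}\lim_{n_k,\mathcal U}f(\mathbf n),\qquad b_j=(2\theta)^j\frac{ML}k .$$
We claim that, for $p+2^j\le k$ and fixed $n_1,\dots,n_p$,
$$\lim_{n_{p+1},\mathcal U}\cdots\lim_{n_{p+2^j},\mathcal U}|f_{p+2^j}-f_p|\le b_j. \tag{2.2}$$

By (2.1), changing the last argument of $f_{p+1}$ changes its value by at most $L/k$. A second application of (2.1) gives $\|f_{p+1}-f_p\|\le L/k$. This proves (2.2) for $j=0$.

Assume (2.2) for $j$. Put $q=2^j$ and write
$$f_{p+2q}-f_p=x+u,\qquad x=f_{p+q}-f_p,\quad u=f_{p+2q}-f_{p+q}.$$
Fix $n_1,\dots,n_{p+q}$ and take limits in the next $q$ variables. Then $x$ is constant, $u$ has $\tau$-limit $0$, and $\lim|u|\le b_j$. Extracting a sequence and rescaling (G2), we obtain
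$$\lim|x+u|\le2\theta\max\{|x|,b_j\}.$$
Now take limits in $n_{p+1},\dots,n_{p+q}$ and use (2.2) again. The resulting bound is $2\theta b_j=b_{j+1}$.

Finally, (2.2) with $p=0$ and $j=r$ gives the bound $M\theta^rL\le L/8$. □

**Definition 2.3.** Let $E$ be a set. A *constraint set* in $C^E$ is the set of all $w:E\to C$ satisfying a prescribed family of inequalities of the forms
$$\|w(i)-w(j)\|\le c,\qquad\|w(i)-p\|\le c\qquad(i,j\in E,\ p\in C,\ c\ge0).$$
Given a weight $\gamma:E\to(0,\infty)$, we use the distance
$$d(w,w')=\sup_{i\in E}\frac{\|w(i)-w'(i)\|}{\gamma(i)} .$$

A constraint set of finite diameter is convex and complete for $d$. By (2.1), it is stable under coordinatewise $\tau$-limits. Closed $d$-balls in $C^E$ are constraint sets, and so are arbitrary intersections of constraint sets.

**Definition 2.4.** Let $K\subset C^E$ and $K'\subset C^{E'}$ have weights $\gamma$ and $\gamma'$. A mapping $R:K'\to K$ is *finitely nonexpansive* if for every $w\in K'$ and $i\in E$ there is a nonempty finite set $G\subset E'$ such that
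$$\frac{\|(Rw)(i)-(Rw')(i)\|}{\gamma(i)}\le\max_{j\in G}\frac{\|w(j)-w'(j)\|}{\gamma'(j)}\qquad\text{for all }w'\in K'. \tag{2.3}$$

The set $G$ may depend on $w$ and $i$, but not on $w'$. Such mappings are nonexpansive, and their compositions are again finitely nonexpansive.

## 3. Main Results

The geometric hypotheses are used only in the following theorem.

**Theorem 3.1.** *Assume one of* (G1)–(G3). *For $m\in\mathbb N$, let $K_m\subset C^{E_m}$ be a nonempty constraint set with weight $\gamma_m$ and distance $d_m$. Suppose that $\sup_m\operatorname{diam}K_m<\infty$ and that each $R_m:K_{m+1}\to K_m$ is finitely nonexpansive. Then there are $w_m\in K_m$ such that*
$$w_m=R_mw_{m+1}\qquad\text{for all }m. \tag{3.1}$$

*Proof.* Assume first that (G1) or (G2) holds. Write $R_{m,n}=R_m\cdots R_{n-1}$ for $m<n$, and let $R_{m,m}$ be the identity. Call a sequence $v_m\in K_m$ a *$\rho$-chain* if
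$$d_m(v_m,R_{m,n}v_n)\le\rho\qquad(m\le n). \tag{3.2}$$
By nonexpansiveness, a $\rho$-chain also satisfies
$$d_m(R_{m,n}v_n,R_{m,n'}v_{n'})\le\rho\qquad(n,n'\ge m). \tag{3.3}$$
Under (G1), let $k=1$ and $\vartheta=\theta$. Under (G2), take $k$ from Lemma 2.2(ii) and let $\vartheta=\frac12$. From any $\rho$-chain $(v_m)$ we shall construct a $\vartheta\rho$-chain $(v'_m)$ with
$$d_m(v_m,v'_m)\le2\rho\qquad\text{for all }m. \tag{3.4}$$

*First, we mix $k$ levels of the chain.* For $\mathbf n\in P^k_m$, put $\alpha_j=1/(k-j+1)$ and define $y_j\in K_{n_j}$ by
$$y_k=v_{n_k},\qquad y_j=\alpha_jv_{n_j}+(1-\alpha_j)R_{n_j,n_{j+1}}y_{j+1}\quad(1\le j<k). \tag{3.5}$$
Set $x_m(\mathbf n)=R_{m,n_1}y_1$. Then
$$x_m(\mathbf n)=R_{m,l}\,x_l(\mathbf n)\qquad(m\le l\le n_1). \tag{3.6}$$
Downward induction, using (3.2), shows that $y_j$ is within $\rho$ of $R_{n_j,n_k}v_{n_k}$. Consequently,
$$d_m(x_m(\mathbf n),v_m)\le2\rho,\qquad d_{n_j}(v_{n_j},R_{n_j,n_{j+1}}y_{j+1})\le2\rho\quad(j<k). \tag{3.7}$$

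*Next, we estimate the effect of changing one entry of $\mathbf n$.* Let $j<k$. Replace $y_j$ by $R_{n_j,n_{j+1}}y_{j+1}$ and continue the recursion (3.5) with the same coefficients. The resulting element of $K_m$ does not depend on $n_j$. By (3.7), its distance from $x_m(\mathbf n)$ is at most
$$2\rho\,\alpha_j\prod_{l<j}(1-\alpha_l)=\frac{2\rho}k .$$
Thus changing $n_j$ moves $x_m(\mathbf n)$ by at most $4\rho/k$. By (3.3), changing $n_k$ moves it by at most $\rho\prod_{l<k}(1-\alpha_l)=\rho/k$.

Let $v'_m\in K_m$ be the coordinatewise $\tau$-limit of $x_m(\mathbf n)$. Then (3.4) follows from (3.7) and (2.1). Apply Lemma 2.2 to each coordinate, using the diameter bound $\rho\gamma_m(i)$ under (G1) and $L=4\rho\gamma_m(i)$ under (G2). This gives
$$\lim_{\mathbf n}\|x_m(\mathbf n)(i)-v'_m(i)\|\le\vartheta\rho\,\gamma_m(i)\qquad(m\in\mathbb N,\ i\in E_m). \tag{3.8}$$

*Next, we check that $(v'_m)$ is a $\vartheta\rho$-chain.* Fix $m<l$ and $i\in E_m$. Let $G\subset E_l$ be the finite set in (2.3) for the mapping $R_{m,l}$, the point $v'_l$, and the coordinate $i$. By (2.1), (3.6), and (3.8),
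$$
\begin{aligned}
\frac{\|v'_m(i)-(R_{m,l}v'_l)(i)\|}{\gamma_m(i)}
&\le\lim_{\mathbf n}\frac{\|(R_{m,l}x_l(\mathbf n))(i)-(R_{m,l}v'_l)(i)\|}{\gamma_m(i)}\\
&\le\max_{j\in G}\,\lim_{\mathbf n}\frac{\|x_l(\mathbf n)(j)-v'_l(j)\|}{\gamma_l(j)}\le\vartheta\rho .
\end{aligned}
$$
The limit and the maximum commute because $G$ is finite and independent of $\mathbf n$.

Any sequence $v_m\in K_m$ is a $\rho_0$-chain with $\rho_0=\sup_m\operatorname{diam}K_m$. Repeating the construction produces $\vartheta^r\rho_0$-chains $(v^{(r)}_m)_m$. By (3.4), for each $m$ the sequence $(v_m^{(r)})_r$ converges in $d_m$ to some $w_m\in K_m$. Continuity of $R_m$ gives (3.1).

*Finally, assume* (G3). Constraint sets of finite diameter are compact in the product of the weak\* topologies. By Zorn's lemma, there is a minimal sequence of nonempty constraint sets $L_m\subset K_m$ satisfying $R_mL_{m+1}\subset L_m$. Every closed ball containing $R_mL_{m+1}$ contains $L_m$, since otherwise we could replace $L_m$ by its intersection with that ball.

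Put $\rho=\sup_m\operatorname{diam}L_m$ and consider the constraint sets
$$Z_m=\{w\in L_m:\ d_m(w,w')\le\rho/2\text{ for all }w'\in L_m\}.$$
Let $\overline w(i)$ and $\underline w(i)$ be the lattice supremum and infimum of $\{w(i):w\in L_m\}$. They belong to $C$, being weak\* limits of finite suprema and infima. Suprema and infima preserve the inequalities of Definition 2.3 in the $L_\infty$ norm, so $\overline w,\underline w\in L_m$. Every element of $L_m$ lies between them. Hence $(\overline w+\underline w)/2\in Z_m$, and $Z_m$ is nonempty.

If $w\in Z_{m+1}$, the ball of radius $\rho/2$ about $R_mw$ contains $R_mL_{m+1}$, and therefore contains $L_m$. Thus $R_mZ_{m+1}\subset Z_m$. Minimality gives $Z_m=L_m$ for all $m$, so $\rho\le\rho/2$. Each $L_m$ is therefore a single point, and these points satisfy (3.1). □

We now describe the sets to which Theorem 3.1 will be applied. Let $\mathcal S$ be a nonexpansive semigroup on $C$, and put
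$$M_t(q,a)=\max_{0\le s\le t}\|T(s)q-a\|.$$
For $t>0$, let $\mathcal W(t)$ consist of the families $W=(W_{\kappa,a})_{\kappa>0,\,a\in C}$ of self-mappings of $C$ such that, for all $\kappa,\eta>0$ and $a,b,p,q,y,y'\in C$,
$$\|W_{\kappa,a}y-W_{\kappa,b}y'\|\le e^{-\kappa t}\|y-y'\|+(1-e^{-\kappa t})\|a-b\|, \tag{3.9}$$
$$\|W_{\kappa,a}y-T(t)q\|\le e^{-\kappa t}\|y-q\|+(1-e^{-\kappa t})M_t(q,a), \tag{3.10}$$
$$\|W_{\kappa+\eta,c}\,y-W_{\kappa,a}y\|\le\eta t\big(\|y-q\|+M_t(q,p)+\kappa tM_t(q,a)\big), \tag{3.11}$$
where $c=(\kappa a+\eta p)/(\kappa+\eta)$.

This is a constraint set with index set $E=(0,\infty)\times C\times C$. For $0<t\le1$, give it the weight $\gamma_t(\kappa,a,y)=\kappa t\,r_t(a,y)$, where
$$r_t(a,y)=\min_{0\le s\le1-t}\max\{\|y-T(s)a\|,\ 1+M_1(a,a)\}. \tag{3.12}$$

**Lemma 3.2.** *In any Banach space, the following hold.*

(i) *For $0<t\le1$, the set $\mathcal W(t)$ is nonempty and has diameter at most $4$.*

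(ii) *For $0<t\le\frac12$, the squaring map $W\mapsto(W_{\kappa,a}\circ W_{\kappa,a})_{\kappa,a}$ sends $\mathcal W(t)$ into $\mathcal W(2t)$ and is finitely nonexpansive.*

*Proof.* (i) The mappings (1.3) satisfy (3.9) and (3.10) by the triangle inequality. To check (3.11), let
$$\xi(s)=a+e^{-\kappa s}(T(t)y-a),\qquad\zeta(s)=c+e^{-(\kappa+\eta)s}(T(t)y-c).$$
Then $\zeta(0)=\xi(0)$ and
$$(\zeta-\xi)'=-(\kappa+\eta)(\zeta-\xi)+\eta(p-\xi).$$
It follows that $\|\zeta(t)-\xi(t)\|\le\eta t\max_{s\le t}\|p-\xi(s)\|$. For $s\le t$,
$$\|p-\xi(s)\|\le\|p-T(t)q\|+\|y-q\|+\kappa t\|a-T(t)q\|.$$
This proves (3.11), so $\mathcal W(t)$ is nonempty.

If $s$ attains the minimum in (3.12) and $0\le s'\le t$, then
$$\|T(s')y-a\|\le\|y-T(s)a\|+\|T(s+s')a-a\|\le2r_t(a,y).$$
Taking $q=y$ in (3.10), we obtain $\|W_{\kappa,a}y-T(t)y\|\le2\gamma_t(\kappa,a,y)$ for every $W\in\mathcal W(t)$. This gives the diameter bound.

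(ii) Let $W\in\mathcal W(t)$. Applying (3.9) twice proves it for the squared family at time $2t$. The same holds for (3.10), applied first with $q$ and then with $T(t)q$, because $M_t(q,a)$ and $M_t(T(t)q,a)$ are at most $M_{2t}(q,a)$.

Put $y_1=W_{\kappa,a}y$. Every nonexpansive $V:C\to C$ satisfies
$$\|V^2y-W_{\kappa,a}^2y\|\le\|Vy-W_{\kappa,a}y\|+\|Vy_1-W_{\kappa,a}y_1\|. \tag{3.13}$$
Take $V=W_{\kappa+\eta,c}$, and apply (3.11) at $(y,q)$ and at $(y_1,T(t)q)$. By (3.10), we have $\|y_1-T(t)q\|\le\|y-q\|+\kappa tM_{2t}(q,a)$. Hence the right side of (3.13) is at most
$$2\eta t\big(\|y-q\|+M_{2t}(q,p)+2\kappa tM_{2t}(q,a)\big).$$
Thus the squared family belongs to $\mathcal W(2t)$.

Clearly $r_t(a,y)\le r_{2t}(a,y)$. Let $s\le1-2t$ attain $r_{2t}(a,y)$. Applying (3.10) with $q=T(s)a$ gives
$$\|y_1-T(s+t)a\|\le\max\{\|y-T(s)a\|,M_1(a,a)\}.$$
So $r_t(a,y_1)\le r_{2t}(a,y)$ as well. Both $\gamma_t(\kappa,a,y)$ and $\gamma_t(\kappa,a,y_1)$ are therefore at most $\frac12\gamma_{2t}(\kappa,a,y)$.

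For any $W'\in\mathcal W(t)$, inequality (3.13) with $V=W'_{\kappa,a}$ now yields (2.3) with $G=\{(\kappa,a,y),(\kappa,a,y_1)\}$. This set does not depend on $W'$. □

**Theorem 3.3.** *Assume one of* (G1)–(G3). *Every nonexpansive semigroup $\mathcal S$ on $C$ is generated by an accretive operator $A$. The operator $A$ and its resolvents $J_\lambda=(I+\lambda A)^{-1}:C\to C$ have the following properties.*

(i) *For $x\in C$ and $\lambda>0$,*
$$\tfrac13M_\lambda(x,x)\le\|x-J_\lambda x\|\le3M_\lambda(x,x).$$

(ii) *If $(x,w)\in A$, then the orbit of $x$ is $\|w\|$-Lipschitz, and*
$$\|J_{t/n}^{\,n}x-T(t)x\|\le\frac{t\|w\|}{\sqrt n}\qquad(t>0,\ n\ge1).$$

(iii) *$F(\mathcal S)=A^{-1}0$, and this is the fixed point set of every $J_\lambda$.*

(iv) *If $X$ has the Radon–Nikodým property, then $\lim_{t\downarrow0}(x-T(t)x)/t$ exists in norm for a dense set of $x\in C$.*

*Proof.* By Theorem 3.1 and Lemma 3.2, there are $W^{(m)}\in\mathcal W(2^{-m})$ such that
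$$W^{(m)}_{\kappa,a}=W^{(m+1)}_{\kappa,a}\circ W^{(m+1)}_{\kappa,a}\qquad\text{for all }m,\kappa,a. \tag{3.14}$$
Each $W^{(m)}_{\kappa,a}$ is a strict contraction by (3.9). Its unique fixed point is independent of $m$ by (3.14). Denote this point by $J_\lambda a$, where $\lambda=1/\kappa$. Substituting $y=J_\lambda a$ and $y'=J_\lambda b$ in (3.9) shows that $J_\lambda$ is nonexpansive.

*First, we prove the resolvent identity*
$$J_\lambda a=J_\nu\Big(\frac\nu\lambda a+\Big(1-\frac\nu\lambda\Big)J_\lambda a\Big),\qquad0<\nu<\lambda. \tag{3.15}$$
Put $z=J_\lambda a$ and $h=2^{-m}$. Apply (3.11) with $\kappa=1/\lambda$, $\kappa+\eta=1/\nu$, and $p=q=y=z$. Then $c$ is the argument of $J_\nu$ in (3.15), and
$$\|W^{(m)}_{1/\nu,c}\,z-z\|\le\eta h\big(M_h(z,z)+\kappa hM_h(z,a)\big)=o(h),$$
by continuity of the orbit of $z$. The contraction estimate gives
$$\|z-J_\nu c\|\le\frac{\|W^{(m)}_{1/\nu,c}\,z-z\|}{1-e^{-h/\nu}}\longrightarrow0\qquad(m\to\infty).$$
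This proves (3.15).

*Next, we define the operator.* Let
$$A=\Big\{\Big(J_\lambda a,\ \frac{a-J_\lambda a}\lambda\Big):\ a\in C,\ \lambda>0\Big\}.$$
If $(z,w)\in A$, then (3.15) says that $z+\nu w\in C$ and $z=J_\nu(z+\nu w)$ for all small $\nu>0$. Since $J_\nu$ is nonexpansive, any two elements of $A$ satisfy (1.1) for all small values of the parameter. The right side of (1.1) is convex in that parameter, so the inequality holds for all positive values.

Thus $A$ is accretive, $C\subset R(I+\lambda A)$, and $J_\lambda=(I+\lambda A)^{-1}$ on $C$. Accretivity also gives
$$\|J_\lambda x-x\|\le\lambda\|w\|,\qquad(x,w)\in A. \tag{3.16}$$

*Next, we compare the resolvents with the semigroup.* Take $y=z=J_\lambda a$ in (3.10), and successively take $q=x,T(h)x,\dots,T((j-1)h)x$, where $h=2^{-m}$. We obtain
$$\|z-T(jh)x\|\le e^{-jh/\lambda}\|z-x\|+(1-e^{-h/\lambda})\sum_{l=0}^{j-1}e^{-(j-1-l)h/\lambda}M_h(T(lh)x,a).$$
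Let $m\to\infty$ with $jh\to t$. Uniform continuity of the orbit on compact intervals yields
$$\|J_\lambda a-T(t)x\|\le e^{-t/\lambda}\|J_\lambda a-x\|+\frac1\lambda\int_0^te^{-s/\lambda}\|a-T(t-s)x\|\,ds \tag{3.17}$$
for all $a,x\in C$ and $t\ge0$. This is a form of Bénilan's integral inequality [23].

If $x=J_\lambda a$ and $w=(a-x)/\lambda$, then (3.17) gives $\|x-T(t)x\|\le t\|w\|+o(t)$. Since $\|x-T(t)x\|\le n\|x-T(t/n)x\|$ for every $n\ge1$, it follows that
$$\|x-T(t)x\|\le t\|w\|,\qquad(x,w)\in A. \tag{3.18}$$
By nonexpansiveness, the orbit of $x$ is $\|w\|$-Lipschitz.

For arbitrary $x\in C$, applying (3.18) to $J_\lambda x$ gives $M_\lambda(x,x)\le3\|x-J_\lambda x\|$. Conversely, (3.17) with $a=x$ and $t=\lambda$ gives
$$(1-e^{-1})\|x-J_\lambda x\|\le(2-e^{-1})M_\lambda(x,x).$$
This proves (i). In particular, $J_\lambda x\to x$ as $\lambda\downarrow0$, so $\overline{D(A)}=C$. Part (iii) follows from (i), (3.16), and the definition of $A$.

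*Next, we prove the exponential formula,* by an induction of the kind introduced in [5]. Fix $(x,w)\in A$ and $\lambda>0$, and put
$$\varphi_n(t)=\|J_\lambda^nx-T(t)x\|\quad(t\ge0),\qquad\psi_n(t)=\big((t-n\lambda)^2+n\lambda^2\big)^{1/2}\quad(t\in\mathbb R).$$
We claim that $\varphi_n\le\|w\|\psi_n$ on $[0,\infty)$. For $n=0$, this is (3.18).

Assume the claim for $n-1$. By (3.16), $\varphi_n(0)\le n\lambda\|w\|$. Since $\psi_{n-1}(t-s)\ge s-t+(n-1)\lambda$ for $s\ge t$, we also have
$$e^{-t/\lambda}n\lambda\le\frac1\lambda\int_t^\infty e^{-s/\lambda}\psi_{n-1}(t-s)\,ds.$$
Therefore (3.17), with $a=J_\lambda^{n-1}x$, gives
$$\varphi_n(t)\le\frac{\|w\|}\lambda\int_0^\infty e^{-s/\lambda}\psi_{n-1}(t-s)\,ds\le\|w\|\psi_n(t).$$
The last step is the Cauchy–Schwarz inequality for the exponential distribution, which has mean $\lambda$ and variance $\lambda^2$.

Taking $\lambda=t/n$ completes the proof of (ii). Density of $D(A)$ and nonexpansiveness extend (1.2) to every $x\in C$.

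*Finally, we prove* (iv). If $X$ has the Radon–Nikodým property, the Lipschitz orbit of each $x\in D(A)$ is differentiable at almost every time $s$. The limit in (iv) exists at the corresponding points $T(s)x$, and these points are dense in $C$. □

Combining Theorem 3.3 with Proposition 2.1 and the generation theorem of [5] gives the following characterization.

**Corollary 3.4.** *Let $X$ be one of the following spaces:*

(i) *$\ell_1$, $H^1(\mathbb T)$, or the trace class of a separable Hilbert space;*

(ii) *$\ell_\infty$, or $L_\infty(\mu)$ with $\mu$ $\sigma$-finite;*

(iii) *a reflexive space that has weak uniform normal structure or admits an equivalent asymptotically uniformly smooth norm.*

*Then the nonexpansive semigroups on $X$ are exactly the semigroups generated by densely defined $m$-accretive operators.*

The resolvents also replace the integral means of [1, 2] as a source of approximate common fixed points.

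**Corollary 3.5.** *In the setting of Theorem 3.3, let $p\in F(\mathcal S)$, and let $f:C\to C$ be a contraction with constant $\alpha<1$. For each $\lambda>0$, the implicit viscosity equation $x_\lambda=J_\lambda f(x_\lambda)$ has a unique solution, and*
$$\|x_\lambda-T(h)x_\lambda\|\le\frac{2h\,\|f(p)-p\|}{(1-\alpha)\lambda}\qquad(h\ge0).$$

*Proof.* The mapping $J_\lambda f$ is a contraction. Since $J_\lambda p=p$,
$$\|x_\lambda-p\|\le\|f(x_\lambda)-p\|\le\alpha\|x_\lambda-p\|+\|f(p)-p\|.$$
Hence both $\|x_\lambda-p\|$ and $\|f(x_\lambda)-p\|$ are at most $\|f(p)-p\|/(1-\alpha)$. Apply (3.18) with $w=(f(x_\lambda)-x_\lambda)/\lambda$. □

**Remark 3.6.** We make no uniqueness claim for $A$. Distinct accretive operators can generate the same semigroup even in the plane with the maximum norm [5].

**Remark 3.7.** Weak compactness alone does not suffice for Theorem 3.1. Let $U$ be a nonexpansive self-mapping of a bounded set $C$, and take one-point index sets, $K_m=C$, and $R_m=(I+U)/2$. By uniform asymptotic regularity [24], any sequence satisfying (3.1) consists of fixed points of $U$. The conclusion therefore fails for Alspach's fixed point free mapping of a weakly compact convex subset of $L_1[0,1]$ [25].

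The fixed point property has recently been announced for all reflexive spaces [26]. We have not used that result, and we do not know whether Theorems 3.1 and 3.3 hold in every reflexive space.
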